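# A short proof for tests of integer integration in functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo and Shang proposed two variance-ratio statistics for deciding whether a curve-valued time series is integrated of order zero, order one, or a fractional order. We derive the limits of both statistics by one elementary argument, whose only probabilistic limit theorems are those of Lyapunov and Donsker for independent variables. The original high-level assumptions are not needed, and a wider range of bandwidths is allowed. We also correct one assertion: the stated null limit holds if and only if the long-run covariance of the most persistent component has rank one. We obtain the null limit for every finite rank.

## 1 Introduction

Yield curves, age-specific mortality rates and many other data are recorded as one curve per period and modelled as time series in a Hilbert space (Bosq, 2000). Such series are often persistent. Chang et al. (2016) treat functional unit roots, and Li et al. (2020, 2023) treat fractional integration. Choosing between these models calls for a test of whether the memory parameter $d$ is an integer.

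For scalar series, a standard tool is the KPSS statistic of Kwiatkowski et al. (1992). Lee and Schmidt (1996) and Wu and Shao (2006) study it under fractional alternatives, and Abadir et al. (2009) study its denominator, the Bartlett long-run variance estimator. Cho et al. (2015) apply the statistic to both levels and differences to test integer integration. Horváth et al. (2014) give related stationarity tests for curves.

Seo and Shang (2025), SS below, project the curves on an estimated direction and form KPSS-type statistics $V_0$ and $V_1$ from levels and differences. Their main theorem consists of their Propositions 3.2–3.5, summarized in their Corollary 3.1. It asserts that $V_k$ tends to $0$, $\int_0^1W(r)^2dr$ or $\infty$ according as $d<k$, $d=k$ or $d>k$, where $W$ is standard Brownian motion.

Theirs is the only proof we know. It draws on fractional functional limit theory (Li et al., 2023), eigenvector convergence rates (Chang et al., 2016), limit theory for weakly dependent curves (Berkes et al., 2013; Horváth et al., 2013), and an expansion from Cho et al. (2015). The orders $1/2$ and $3/2$ require special conditions, and for several ranges of $d$ the behaviour of the denominator is assumed.

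The proof given here uses none of these results or conditions. It treats $V_0$ and $V_1$ together and rests on the fact that consistency needs only one-sided bounds. The numerator is bounded below through a single linear statistic. The denominator is an average of squared block sums, and conditioning each block on its past bounds it below in all directions at once. The same conditioning identity gives its limit under the null.

We prove every consistency assertion of the theorem under weaker assumptions, and we find the exact null limit. That limit equals the one in SS precisely when the leading long-run covariance has rank one. For higher rank their null assertion is false (Remark 3.1 and Proposition 3.3).

Several ingredients are borrowed. The link between Bartlett weights and block sums is classical (see, e.g., Künsch, 1989). Ben Hariz (2026, Section 3.1) combines it with Markov's inequality to prove consistency of the scalar R/S test against long memory, as in our Lemma A.4(i). Replacing a linear process by its long-run innovation is the device of Phillips and Solo (1992). Bounding an empirical covariance below by blockwise conditioning is familiar in system identification (Simchowitz et al., 2018; Ziemann, 2022).

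Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Preliminary

### 2.1 Notation

Let $\mathcal H$ be a real separable Hilbert space, and put $x\otimes y=\langle x,\cdot\rangle y$. For a self-adjoint operator $A$, write $A[h]=\langle Ah,h\rangle$. Limits and stochastic orders of operators refer to the operator norm. A *dominant eigenvector* is a unit eigenvector for the largest eigenvalue.

For a random element $U$, let $\|U\|_r=(E\|U\|^r)^{1/r}$. The $\ell^2$ norm of a real sequence $w$ is $|w|$. We write $x_+=\max(x,0)$ and $\int=\int_0^1$. Constants $C$ may depend on the model and on fixed exponents, but not on $T$ or on time indices. Finally,

$$U_T\gtrsim_p c_T\quad\text{means}\quad\lim_{\delta\downarrow0}\limsup_{T\to\infty}\operatorname{pr}(U_T\le\delta c_T)=0.$$

### 2.2 Fractionally-integrated functional time series

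Let $\pi_i(\theta)$ be the coefficient of $z^i$ in $(1-z)^{-\theta}$, with $\pi_i(\theta)=0$ for $i<0$. These binomial coefficients satisfy

$$\pi_i(\theta+1)-\pi_{i-1}(\theta+1)=\pi_i(\theta),\qquad|\pi_i(\theta)|\le C(i+1)^{\theta-1}\quad(i\ge0),\tag{2.1}$$

and $\pi_i(\theta)\sim i^{\theta-1}/\Gamma(\theta)$ when $\theta>0$. The initialized observations $X_t=Y_t-Y_0$, $1\le t\le T$, follow

$$X_t=\sum_{j=1}^K\sum_{s\in I_j}\pi_{t-s}(d_j)v_{j,s},\qquad v_{j,s}=\sum_{\ell\ge0}\psi_{j,\ell}\,\varepsilon_{s-\ell},\tag{2.2}$$

where the $\psi_{j,\ell}$ are bounded operators. Each $I_j$ is $\mathbb N=\{1,2,\dots\}$ or, if $d_j<1/2$, possibly $\mathbb Z$. These choices give the truncated and the stationary fractional process. SS use the first in their proofs and the second in their stationarity assumption, so we allow both.

## 3 Testing integer integration

### 3.1 Assumptions

**Assumption 1.** Model (2.2) holds with $d=d_1>\dots>d_K>-1/2$, and:

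1. the $\varepsilon_t$ are iid and centered, with covariance $C_\varepsilon$ and $E\|\varepsilon_t\|^4<\infty$;
2. $\sum_\ell\ell\|\psi_{j,\ell}\|<\infty$ for each $j$;
3. with $\Psi=\sum_\ell\psi_{1,\ell}$, the long-run covariance $\Omega=\Psi C_\varepsilon\Psi^*$ has finite rank $p\ge1$.

**Assumption 2.** The bandwidth satisfies $q\to\infty$ and $q=O(T^\upsilon)$ for some $\upsilon\in(0,1)$.

Assumption 1 follows from the basic model assumption of SS. There the $j$th summand of (2.2) is $P_jX_t$ for an orthogonal projection $P_j$, the rank of $P_1$ is finite, and $v_{1,t}$ has nonzero long-run covariance. Hence $1\le p\le\operatorname{rank}P_1$. We do not use their further assumptions on sample moments, on the Bartlett estimator, or on the orders $1/2$ and $3/2$.

SS work with $\upsilon<1/2$. Under antipersistence they add a bound on $\upsilon$ involving $d_1-d_2$, which they conjecture to be inessential. The results below confirm this.

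For $k\in\{0,1\}$, let $S_t^k=\sum_{s=k+1}^t\Delta^kX_s$. Thus $S_t^0=X_1+\dots+X_t$ and $S_t^1=X_t-X_1$. With $m=q+1$, define

$$\mathcal K_k=\sum_{t=1}^TS_t^k\otimes S_t^k,\qquad\Lambda_k=\frac1T\sum_{s,t=k+1}^T\Big(1-\frac{|s-t|}m\Big)_+\Delta^kX_s\otimes\Delta^kX_t.$$

Let $h_T$ be a dominant eigenvector of $\mathcal K_0$. The statistics of SS are

$$V_k=\frac{T^{-2}\mathcal K_k[h_T]}{\Lambda_k[h_T]},\qquad k=0,1,$$

with the convention $V_k=\infty$ if the denominator vanishes.

To describe the null limits, let $\mathcal W_0$ be a Brownian motion with covariance $\Omega$, and let $\mathcal W_1(r)=\int_0^r\mathcal W_0(s)ds$. Put

$$\mathcal G_k=\int\mathcal W_k(r)\otimes\mathcal W_k(r)\,dr,\qquad L_k=\frac{\mathcal G_0[g_k]}{\Omega[g_k]},\tag{3.1}$$

where $g_k$ is a dominant eigenvector of $\mathcal G_k$. If $p=1$, then $\Omega=\omega\,e\otimes e$ for a unit vector $e$. In that case $\mathcal W_0=\sqrt\omega\,We$ and $g_k=\pm e$, so

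$$L_0=L_1=\int W(r)^2dr\qquad(p=1).\tag{3.2}$$

For $p\ge2$, $g_k$ is still almost surely unique up to sign (Lemma C.1).

### 3.2 Testing I(0) against fractional alternatives

**Proposition 3.1.** *Under Assumptions 1 and 2,*

$$V_0\overset p\to0\ \text{ if }d<0,\qquad V_0\overset d\to L_0\ \text{ if }d=0,\qquad V_0\overset p\to\infty\ \text{ if }d>0.$$

This corresponds to Propositions 3.2 and 3.3 of SS.

**Remark 3.1.** SS state the limit $\int W^2$ for every rank. Their proof uses the identity $\mathcal G_0[h]/\Omega[h]\overset d=\int W^2$. This holds for a fixed $h$ with $\Omega[h]>0$, but $g_0$ is chosen to maximize $\mathcal G_0[h]$.

For a counterexample, let $P_1$ be a projection of rank $p$. Let $\varepsilon_t$ be Gaussian with positive definite covariance satisfying $P_1C_\varepsilon P_1=P_1$. Take $q=\lfloor T^{1/5}\rfloor$ and the stationary ergodic series

$$X_t=P_1\varepsilon_t+\Delta^{1/4}(I-P_1)\varepsilon_t.$$

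Its leading component is iid, and it satisfies the assumptions of SS with $d=0$ and $\Omega=P_1$. By Cauchy–Schwarz,

$$L_0=\max_{\|h\|=1}\int\langle\mathcal W_0,h\rangle^2\ \ge\ \Big\|\int\mathcal W_0\Big\|^2\ \overset d=\ \chi_p^2/3.$$

Already for $p=2$, this gives $EL_0\ge2/3>1/2=E\int W^2$. For $p=3$, $L_0$ exceeds their upper 2.5% critical value, 2.126, with probability above 9%. That probability tends to one as $p$ grows.

### 3.3 Testing I(1) against fractional alternatives

**Proposition 3.2.** *Under Assumptions 1 and 2,*

$$V_1\overset p\to0\ \text{ if }d<1,\qquad V_1\overset d\to L_1\ \text{ if }d=1,\qquad V_1\overset p\to\infty\ \text{ if }d>1.$$

This corresponds to Propositions 3.4 and 3.5 of SS, including their extension to $-1/2<d<0$. The next result shows that (3.2) covers every case in which their null limit is correct.

**Proposition 3.3.** *If $p\ge2$, then $EL_k>1/2$ for $k=0,1$. Hence $L_k\overset d=\int W^2$ if and only if $p=1$.*

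### 3.4 Extensions

#### 3.4.1 Sequential testing procedure

For $\alpha\in(0,1/2)$, let $\eta_\alpha>0$ be the $\alpha$-quantile of $\int W^2$. The procedure of SS accepts integer integration when

$$D_{\rm seq}=\mathbf 1\{\eta_\alpha<V_0<\eta_{1-\alpha}\}+\mathbf 1\{V_0>\eta_{1-\alpha}\}\,\mathbf 1\{\eta_\alpha<V_1<\eta_{1-\alpha}\}$$

equals one.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold. If $d\notin\{0,1\}$, then $\operatorname{pr}(D_{\rm seq}=0)\to1$. If $d=k\in\{0,1\}$, then*

$$\operatorname{pr}(D_{\rm seq}=1)=\operatorname{pr}(\eta_\alpha<V_k<\eta_{1-\alpha})+o(1),$$

*and this tends to $1-2\alpha$ when $p=1$.*

#### 3.4.2 Deterministic terms

To allow an unknown intercept, let $\widetilde V_0$ be $V_0$ computed, eigenvector included, from the demeaned observations.

**Proposition 3.4.** *Proposition 3.1 holds for $\widetilde V_0$, with $\mathcal W_0(r)$ replaced by $\mathcal W_0(r)-r\mathcal W_0(1)$ in the definition of $L_0$. For $p=1$, the null limit is $\int\{W(r)-rW(1)\}^2dr$.*

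## 4 Concluding remarks

Both tests are consistent under the linear model alone, and the proof needs no fractional Brownian limit. Their size depends on the rank of $\Omega$. When the rank exceeds one, the choice of direction affects the null distribution, and critical values should come from (3.1). We have not studied the finite-sample performance of such critical values.

# Supplementary Material

## A Preliminaries

Assumptions 1 and 2 are in force, and $T$ is large enough that $T>m$. Fix $k\in\{0,1\}$ and put

$$a=d-k,\qquad\mathcal F_u=\sigma(\varepsilon_s:s\le u).$$

Let $Q$ be the orthogonal projection onto $\ker\Omega$, and let $\omega$ be the smallest nonzero eigenvalue of $\Omega$.

Besides the continuous mapping theorem, we use two classical results (Billingsley, 1995, 1999).

- **Lyapunov's theorem.** Suppose a sum of independent centered real variables has variance $\sigma_T^2$, and their fourth moments add up to $o(\sigma_T^4)$. Then the distribution function of the sum divided by $\sigma_T$ converges uniformly to the standard normal one.
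- **Donsker's theorem.** For iid centered finite-dimensional vectors with covariance $\Omega$, the partial-sum process divided by $\sqrt T$ converges in distribution to $\mathcal W_0$. We need this only in the $L^2[0,1]$ norm, jointly with the value at $1$.

**Lemma A.1 (moments).** *Let $k\le u<t\le T$ and $n=t-u$.*

*(i) For each $b\in(-1/2,1/2)$, $\ \|S_t^k-S_u^k\|_4\le Cn^{b+1/2}T^{(a-b)_+}$.*

*(ii) If $a=0$, then $\|S_t^k-S_u^k-\sum_{s=u+1}^t\Psi\varepsilon_s\|_2\le Cn^\beta$ for some fixed $\beta\in(0,1/2)$.*

*(iii) $\max_{t\le T}\|QS_t^0\|_2=o(T^{d+1/2})$.*

**Proof.** For real $w\in\ell^2(\mathbb Z)$, expanding the fourth power gives $E\|\sum_sw_s\varepsilon_s\|^4\le3|w|^4E\|\varepsilon_0\|^4$. Also,

$$\sum_sw_sv_{j,s}=\sum_\ell\psi_{j,\ell}\sum_sw_{s+\ell}\varepsilon_s,\qquad|w_{\cdot+\ell}-w|\le\ell|\Delta w|.$$

Minkowski's inequality therefore yields

$$\Big\|\sum_sw_sv_{j,s}\Big\|_4\le C|w|,\qquad\Big\|\sum_sw_s(v_{1,s}-\Psi\varepsilon_s)\Big\|_2\le C|\Delta w|.\tag{A.1}$$

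In particular, the series in (2.2) converge in $L^4$.

By (2.1), component $j$ contributes $\sum_sw_s^\theta v_{j,s}$ to $S_t^k-S_u^k$, where $\theta=d_j-k$ and

$$w_s^\theta=\mathbf 1\{s\in I_j\}\{\pi_{t-s}(\theta+1)-\pi_{u-s}(\theta+1)\}.\tag{A.2}$$

Put $i=t-s+1$. For $1\le i\le2n$, bound the two coefficients separately. For $i>2n$, their difference is a sum of $n$ coefficients $\pi_\cdot(\theta)$, each $O(i^{\theta-1})$. Thus

$$|w^\theta|^2\le C\sum_{i=1}^{2n}i^{2\theta}+Cn^2\sum_{i>2n,\ t+1-i\in I_j}i^{2\theta-2}\le Cn^{2b+1}T^{2(\theta-b)_+}.\tag{A.3}$$

For the last step, use $i^{2\theta}\le(2T)^{2(\theta-b)_+}i^{2b}$ when $i\le2T$, and sum using $|b|<1/2$. Terms with $i>2T$ occur only if $I_j=\mathbb Z$. Then $\theta<1/2$, and they contribute at most $Cn^2T^{2\theta-1}\le Cn^{2b+1}T^{2(\theta-b)}$. Since $\theta\le a$, part (i) follows.

For (ii), the weight of the first component is the indicator of $(u,t]$. Hence $|\Delta w|=\sqrt2$ in (A.1). For the other components, use (A.3) with a $b\in(-1/2,0)$ such that $b\ge d_j-k$ for all $j\ge2$.

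For (iii), take $k=u=0$ and $-1/2<b<\min(d,1/2)$. For each $\theta<d$, (A.3) gives $|w^\theta|=o(T^{d+1/2})$ uniformly in $t$. This handles $j\ge2$. For $j=1$, we have $Q\Psi\varepsilon_s=0$ almost surely, so by (A.1) it suffices to bound $|\Delta w^d|$. Now $w_s^d-w_{s+1}^d=w_s^{d-1}$, except at $s=0$ when $I_1=\mathbb N$, where the difference is $-\pi_{t-1}(d+1)$. Therefore

$$|\Delta w^d|\le|w^{d-1}|+C(1+T^d)=o(T^{d+1/2}).\qquad\square$$

**Lemma A.2 (recent innovations).** *There are operators $A_i$, depending on $k$, such that for all $k\le u<t$,*

$$S_t^k-S_u^k=\sum_{i=0}^{t-u-1}A_i\varepsilon_{t-i}+(\text{an }\mathcal F_u\text{-measurable term}).$$

*Their partial sums $F_n=\sum_{i<n}A_i$ satisfy $n^{-a-1}F_n\to\Psi/\Gamma(a+2)$.*

**Proof.** For $s>u$, the weight (A.2) equals $\pi_{t-s}(\theta+1)$ under either choice of $I_j$. Collecting the coefficients of $\varepsilon_{u+1},\dots,\varepsilon_t$ gives the decomposition, with

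$$A_i=\sum_j\sum_{\ell\le i}\pi_{i-\ell}(d_j-k+1)\psi_{j,\ell},\qquad F_n=\sum_j\sum_{\ell<n}\pi_{n-1-\ell}(d_j-k+2)\psi_{j,\ell}.$$

For fixed $\ell$, the scalar coefficient in $n^{-a-1}F_n$ tends to $1/\Gamma(a+2)$ if $j=1$, and to $0$ otherwise. It is bounded by $C\{(n-\ell)/n\}^{a+1}\le C(\ell+1)$, because $a+1>-1$ and $n/(\ell+1)\le n-\ell\le n$. Dominated convergence applies. $\square$

**Lemma A.3 (the direction).** *$\mathcal K_0[h_T]\gtrsim_pT^{2d+2}$ and $Qh_T\overset p\to0$.*

**Proof.** Fix a unit vector $e$ with $\Omega[e]>0$. Maximality of $h_T$, Cauchy–Schwarz, and Lemma A.2 with $k=u=0$ give

$$\mathcal K_0[h_T]\ge\mathcal K_0[e]\ge\frac1T\Big(\sum_{t=1}^T\langle S_t^0,e\rangle\Big)^2=\frac{(\xi_T+\zeta_T)^2}T,\qquad\xi_T=\sum_{n=1}^T\langle F_n\varepsilon_{T+1-n},e\rangle.$$

Here $\zeta_T$ is $\mathcal F_0$-measurable, hence independent of $\xi_T$.

The $n$th summand of $\xi_T$ has variance asymptotic to $n^{2d+2}\Omega[e]/\Gamma(d+2)^2$ and fourth moment $O(n^{4d+4})$. By Lyapunov's theorem, the distribution function of $T^{-d-3/2}\xi_T$ converges uniformly to a nondegenerate normal one. Hence

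$$\limsup_T\ \sup_x\ \operatorname{pr}(|\xi_T+x|\le\delta T^{d+3/2})\le C\delta.$$

Conditioning on $\zeta_T$ proves the first claim.

The operator $\mathcal K_0-\mathcal K_0[h_T]\,h_T\otimes h_T$ is nonnegative. Multiplying by $Q$ on both sides and taking traces gives

$$\mathcal K_0[h_T]\,\|Qh_T\|^2\le\sum_{t=1}^T\|QS_t^0\|^2=o_p(T^{2d+2}),$$

by Lemma A.1(iii). The second claim follows. $\square$

**Lemma A.4 (the denominator).** *Put $\bar a=\max(a,-1/2)$.*

*(i) If $a>0$, then $\operatorname{tr}\Lambda_k=o_p(T^{2a})$.*

*(ii) If $a=0$, then $\Lambda_k\overset p\to\Omega$.*

*(iii) If $a<0$, then $\Lambda_k[\hat h_T]\gtrsim_pm^{2\bar a}$ for any random unit vectors $\hat h_T$ with $Q\hat h_T\overset p\to0$.*

**Proof.** Let $B_t$ be the sum of $\Delta^kX_s$ over the block $s\in(t-m,t]\cap(k,T]$. Two indices $s,s'$ share exactly $(m-|s-s'|)_+$ blocks, so

$$\Lambda_k=\frac1{mT}\sum_{t=k+1}^{T+q}B_t\otimes B_t.\tag{A.4}$$

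If $a>0$, apply Lemma A.1(i) with $0<b<\min(a,1/2)$. This gives $E\operatorname{tr}\Lambda_k\le CT^{2a}(m/T)^{2b}$ and proves (i).

Now let $a\le0$. Choose

$$b=\begin{cases}a,&a>-1/2,\\-1/2+(1-\upsilon)/8,&a\le-1/2,\end{cases}\qquad\text{so that}\qquad T^{2(b-\bar a)}\sqrt{m/T}\to0.\tag{A.5}$$

Since $b\ge a$, Lemma A.1(i) gives $\|B_t\|_4\le Cm^{b+1/2}$.

For a complete block, $k+m\le t\le T$, Lemma A.2 gives $B_t=N_t+R_t$. Here $N_t=\sum_{i<m}A_i\varepsilon_{t-i}$ is centered and independent of $\mathcal F_{t-m}$, while $R_t$ is $\mathcal F_{t-m}$-measurable. Thus

$$E(B_t\otimes B_t\mid\mathcal F_{t-m})=\Sigma_m+R_t\otimes R_t,\qquad\Sigma_m=\sum_{i<m}A_iC_\varepsilon A_i^*.$$

Let $M_t$ be $B_t\otimes B_t$ minus this conditional mean. It is $\mathcal F_t$-measurable. So $M_t$ and $M_{t'}$ are uncorrelated in the Hilbert–Schmidt inner product when $|t-t'|\ge m$, and

$$E\Big\|\sum_tM_t\Big\|_{\rm HS}^2\le2mT\max_tE\|B_t\|^4\le CmT\,m^{4b+2}.$$

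The $2q$ incomplete blocks contribute $O_p(m^{2b+1}/T)$ to (A.4). There are $T-O(m)$ complete blocks, and $\|\Sigma_m\|\le Cm^{2b+1}$. Consequently,

$$\Lambda_k=\frac{\Sigma_m}m+\frac1{mT}\sum_{t=k+m}^TR_t\otimes R_t+O_p\big(m^{2b}\sqrt{m/T}\big).\tag{A.6}$$

By (A.5), the remainder is $o_p(m^{2\bar a})$ in operator norm.

Suppose $a=0$. The variables $N_t-\sum_{i<m}\Psi\varepsilon_{t-i}$ and $R_t$ are orthogonal in $L^2$. By Lemma A.1(ii), each has $L^2$ norm at most $Cm^\beta=o(\sqrt m)$. So the middle term of (A.6) is $o_p(1)$, and $\Sigma_m/m$, the covariance of $N_t/\sqrt m$, tends to $\Omega$. This proves (ii).

Suppose $a<0$. The middle term of (A.6) is nonnegative, so it suffices to bound $\Sigma_m$ below. For $n\le m$ and unit $h$, Cauchy–Schwarz and Lemma A.2 give

$$\Sigma_m[h]\ge\sum_{i<n}\|C_\varepsilon^{1/2}A_i^*h\|^2\ge\frac{\|C_\varepsilon^{1/2}F_n^*h\|^2}n=n^{2a+1}\Big\{\frac{\Omega[h]}{\Gamma(a+2)^2}+o(1)\Big\},$$

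where $o(1)$ is uniform in $h$ as $n\to\infty$. Take $n=m$ if $a>-1/2$, and a large fixed $n$ otherwise. Then, for some $c>0$ and all large $m$,

$$\Sigma_m[h]/m\ge c\,m^{2\bar a}\quad\text{for every unit }h\text{ with }\Omega[h]\ge\omega/2.$$

Since $\Omega[\hat h_T]\ge\omega(1-\|Q\hat h_T\|^2)$, this applies to $\hat h_T$ with probability tending to one. This proves (iii). $\square$

## B Proofs

**Proof of Propositions 3.1 and 3.2.** We distinguish cases by the sign of $a=d-k$. Levels and differences are linked by

$$S_t^0=tX_1+\sum_{s=1}^tS_s^1.\tag{B.1}$$

*Case $a<0$.* With $b$ as in (A.5), Lemma A.1(i) gives

$$T^{-2}\mathcal K_k[h_T]\le T^{-2}\sum_t\|S_t^k\|^2=O_p(T^{2b}).$$

By Lemmas A.3 and A.4(iii),

$$V_k=O_p\big(T^{2(b-\bar a)}(m/T)^{2|\bar a|}\big).$$

If $a>-1/2$, this rate is $(m/T)^{2|a|}\to0$. Otherwise $2|\bar a|=1$, and it tends to zero by (A.5).

*Case $a>0$.* By Lemma A.4(i), $\Lambda_k[h_T]=o_p(T^{2a})$. It therefore suffices to show $\mathcal K_k[h_T]\gtrsim_pT^{2a+2}$. For $k=0$, this is Lemma A.3. For $k=1$, (B.1) and Cauchy–Schwarz give

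$$\mathcal K_0[h_T]\le2T^3\|X_1\|^2+2T^2\mathcal K_1[h_T].$$

Since $d>1$, the first term on the right is $o_p(T^{2d+2})$. Lemma A.3 then yields $\mathcal K_1[h_T]\gtrsim_pT^{2d}=T^{2a+2}$.

*Case $a=0$.* Put $U_T(r)=T^{-1/2}S^k_{\lceil Tr\rceil}$ for $0<r\le1$, so that $T^{-2}\mathcal K_k=\int U_T\otimes U_T$. The iid vectors $\Psi\varepsilon_s$ lie in the finite-dimensional space $\operatorname{ran}\Omega$. Lemma A.1(ii) with $u=k$ and Donsker's theorem give $U_T\overset d\to\mathcal W_0$ in $L^2([0,1];\mathcal H)$.

If $k=1$, then (B.1) also gives

$$\sup_r\Big\|T^{-3/2}S^0_{\lceil Tr\rceil}-\int_0^rU_T(s)\,ds\Big\|\le T^{-1/2}\big(\|X_1\|+\|U_T\|_{L^2[0,1]}\big)=o_p(1).$$

For either $k$, continuous mapping and Lemma A.4(ii) now yield

$$\big(T^{-2}\mathcal K_k,\ T^{-2-2k}\mathcal K_0,\ \Lambda_k\big)\overset d\to(\mathcal G_0,\mathcal G_k,\Omega).\tag{B.2}$$

Almost surely, the two largest eigenvalues of $\mathcal G_k$ differ by some $\gamma>0$. This is immediate for $p=1$ and is Lemma C.1 otherwise. If $h$ is a dominant eigenvector of another compact nonnegative operator $G$, then

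$$\gamma(1-\langle h,g_k\rangle^2)\le\mathcal G_k[g_k]-\mathcal G_k[h]\le2\|G-\mathcal G_k\|.$$

So the dominant eigenvector is continuous at $\mathcal G_k$, up to sign. Also $g_k\in\operatorname{ran}\Omega$, so $\Omega[g_k]\ge\omega$. The ratio defining $V_k$ is therefore almost surely continuous at the limit in (B.2), and $V_k\overset d\to L_k$. $\square$

**Proof of Corollary 3.1.** If $d\notin\{0,1\}$, each statistic tends to $0$ or $\infty$, so $D_{\rm seq}\overset p\to0$. If $d=0$, then $V_1\overset p\to0$. If $d=1$, then $V_0\overset p\to\infty$. In these two cases, $D_{\rm seq}=\mathbf 1\{\eta_\alpha<V_d<\eta_{1-\alpha}\}$ with probability tending to one. For $p=1$, use (3.2) and the continuity of the law of $\int W^2$. $\square$

**Proof of Proposition 3.4.** Demeaning subtracts $(n/T)S_T^0$ from a sum of $n$ observations. Since $n/T\le(n/T)^{b+1/2}$, Lemma A.1(i) remains valid, as does Lemma A.1(iii). Hence so does Lemma A.4(i).

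For Lemma A.3, put $\nu=\lfloor T/3\rfloor$. Let $c_t$ equal $1,-2,1$ on $(0,\nu]$, $(\nu,2\nu]$, $(2\nu,3\nu]$ respectively, and zero elsewhere. Then $\sum_tc_tt=0$, so demeaning does not change $\sum_tc_tS_t^0$. By Lemma A.2, this sum equals $\sum_{n=1}^\nu F_n\varepsilon_{3\nu+1-n}$ plus an $\mathcal F_{2\nu}$-measurable term. As $\sum_tc_t^2\le2T$, the proof of Lemma A.3 applies with this sum in place of $\sum_tS_t^0$.

For $d\le0$, (A.4) and the triangle inequality show that demeaning changes $\Lambda_0[h]^{1/2}$ by at most

$$\sqrt{2m}\,\|S_T^0\|/T=O_p\big(m^d(m/T)^{1/2-d}\big)=o_p(m^d),$$

uniformly over unit $h$. Thus Lemma A.4(ii) and (iii) also remain valid. The three cases above now apply, with the demeaned partial-sum process converging to $\mathcal W_0(r)-r\mathcal W_0(1)$ when $d=0$. $\square$

## C Detailed discussion of the null limit for $p\ge2$

This section concerns only the Gaussian limit. It is needed neither for consistency nor for $p=1$.

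Let $\mathcal Jf(r)=\int_0^rf(s)ds$ on $L^2[0,1]$. This operator is injective, and its squared Hilbert–Schmidt norm is $1/2$. Choose an orthonormal eigenbasis $(f_n)$ of $(\mathcal J^{k+1})^*\mathcal J^{k+1}$, with eigenvalues $\mu_n>0$. The vectors $Z_n=\int f_n\,d\mathcal W_0$ are iid $N(0,\Omega)$. Expanding $\mathbf 1_{[0,r]}$ in this basis gives

$$\mathcal W_0=\sum_n(\mathcal Jf_n)Z_n,\qquad\mathcal G_k=\sum_n\mu_nZ_n\otimes Z_n,\tag{C.1}$$

where the first series converges in mean square in $L^2([0,1];\mathcal H)$. For the bridge, the sine expansion gives the second formula with $\mu_n=(\pi n)^{-2}$.

**Lemma C.1.** *Almost surely, the largest eigenvalue of $\mathcal G_k$ is positive and simple. The same holds for the bridge.*

**Proof.** Positivity is clear from (C.1). Work in $\operatorname{ran}\Omega$, with orthonormal basis $e_1,\dots,e_p$, and condition on $(Z_n)_{n>p}$. The discriminant of the characteristic polynomial of $\mathcal G_k$ is then a polynomial in $(Z_1,\dots,Z_p)$.

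This polynomial is not identically zero. Indeed, at $Z_n=(nx/\mu_n)^{1/2}e_n$ we have $\mathcal G_k/x\to\operatorname{diag}(1,\dots,p)$ as $x\to\infty$. Since $(Z_1,\dots,Z_p)$ has a density, the discriminant is almost surely nonzero. $\square$

**Proof of Proposition 3.3.** Changing the sign of one $Z_n$ preserves both the joint law and $\mathcal G_k$. So the cross terms have mean zero when (C.1) is inserted in $L_k$, and

$$EL_k=\sum_n\|\mathcal Jf_n\|^2E\tau_n,\qquad\tau_n=\frac{\langle Z_n,g_k\rangle^2}{\Omega[g_k]}.$$

Mean-square convergence and $\Omega[g_k]\ge\omega$ justify the interchange. Since $\sum_n\|\mathcal Jf_n\|^2=1/2$, it suffices to show $E\tau_n>1$ for every $n$.

Let $\lambda$ be the largest eigenvalue of $\mathcal G_k$. Let $\lambda'$ be the largest eigenvalue after $Z_n$ is replaced by an independent copy $Z'$. Given $(Z_l)_{l\ne n}$, the variables $\lambda$ and $\lambda'$ are iid, with distribution function $H$, say. Hence

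$$\operatorname{pr}(\lambda'\le\lambda\mid\mathcal W_0)=H(\lambda),\qquad\operatorname{pr}\{H(\lambda)\le x\}\le x\quad(0\le x\le1).$$

Given $\mathcal W_0$, the variable $\tau'=\langle Z',g_k\rangle^2/\Omega[g_k]$ has the $\chi_1^2$ distribution function $H_0$. Evaluating the modified operator at $g_k$ shows that $\lambda'\le\lambda$ implies $\tau'\le\tau_n$. Thus $H(\lambda)\le H_0(\tau_n)$.

This inequality is strict when $\tau_n>0$. As a set of values of $Z'$, the event $\{\lambda'\le\lambda\}$ is bounded, because $\lambda'\ge\mu_n\|Z'\|^2$. The event $\{\tau'\le\tau_n\}$ is a slab of positive width, which is unbounded because $p\ge2$. Their difference therefore has positive Gaussian measure.

It follows that

$$E\tau_n\ge E\,H_0^{-1}(H(\lambda))\ge\int_0^1H_0^{-1}(x)\,dx=1.$$

In particular, $\operatorname{pr}(\tau_n>0)>0$. The expectations are finite, so the first inequality is strict. $\square$
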